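# Finite Time Improvement of Closed Loop Systems That Cannot Be Identified

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown linear plant runs under known static output feedback, no signal is injected, and only the outputs are recorded. When the order is unknown, such data never determine the plant. We show that they can still determine a better controller, given a lower bound on the sensor noise. If the state matrix is invertible, an explicit function of the output spectrum stabilizes, and strictly lowers the quadratic cost of, every plant of every order that could have produced the data. For single input single output systems we find the exact best cost that can be guaranteed. One trajectory of length $T$ attains it within $\mathcal O(\log(T)/\sqrt T)$, this rate is optimal up to the logarithm, and no randomized procedure guarantees a lower cost even with infinite data. Strict improvement extends to multiple inputs and outputs.**

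## I. Introduction

Most records of a working feedback loop contain no experiment: the controller is fixed and only noise drives the system. Finite time identification theory usually assumes an injected input, in open loop [2], [3] or in closed loop [4]. Jones and Dahleh [1] studied the unexcited case, with a known static gain, independent process and sensor noise, and unknown order. They proposed regressing the outputs on their past. Static feedback is, however, a classical obstruction to identifiability [5]. It remains one under their noise model, and Section IV gives a counterexample to their consistency claim.

We ask a different question about the same data. *Can one compute a controller that is guaranteed to beat the one in the loop, and by how much?*

Existing guarantees need more informative data. Certainty equivalence has excess cost of order $1/T$ when the plant can be estimated [6], and the sharp analysis of this rate for partially observed systems assumes nonsingular Fisher information [7]. For fully observed systems, [8], [9] weaken identifiability of the plant to identifiability of the optimal controller. The informativity framework [10] shows that stabilization can be possible without identification, while optimal regulation essentially requires it. Safe improvement over a baseline was formulated in [11] and applied to output feedback in [12], using an exciting open loop experiment. Iterative feedback tuning [13] needs an extra experiment to obtain a gradient. Harris [14] uses routine data only, but obtains a performance benchmark and no controller. To our knowledge, no earlier result guarantees an improvement from the data considered here.

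Our answer rests on two observations. First, a static gain sends to the actuator a component of the measurement that is uncorrelated with all future outputs. To first order, removing a little of it saves input cost and leaves the output variance unchanged, whatever the plant is. Second, sensor noise reaches the output through the sensitivity function. A lower bound on this noise therefore bounds the higher order terms uniformly over all consistent plants.

Several tools are borrowed. Describing a set of models by a spectral inequality is standard in errors-in-variables theory [15]. Phase functions and predictor spaces come from stochastic realization [16]. Our worst case cost is a robust $H_2$ cost [17], which we analyze in the Youla and dual Youla parameters; see [18] for related hidden convexity. The spectral estimate is of the type analyzed in [19].

Section II states the problem. Section III constructs the improved controller and determines the best guarantee. Section IV solves an example and proves that the rate is optimal. Section V concludes.

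## II. Notation and Preliminaries

We use the model of [1],
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad u_t=Ky_t, \tag{1}$$
where $x_t\in\mathbb R^n$, the order $n$ is unknown, and $K\ne0$ is known. Inputs and outputs are scalar except in Theorem III.10.

**Assumption II.1.** *The sequences $w_t\sim N(0,\sigma_w^2I)$ and $v_t\sim N(0,\sigma_v^2)$ are i.i.d. and independent, with $\sigma_w>0$ and $\sigma_v\ge\sigma$ for a known $\sigma>0$. Also $C\neq0$, the matrix $A_K=A+BKC$ is Schur stable, and the loop is in steady state.*

A *plant* is a tuple $P=(A,B,C,\sigma_w,\sigma_v)$ satisfying this assumption. The matrix $A$ need not be stable.

The variable $z$ is the unit delay, and $\int$ is the average over $z=e^{i\theta}$. The spaces $H^\infty$ and $H^2$ are the Hardy spaces of the unit disc, with real Taylor coefficients. A *Blaschke product* is a rational element of $H^\infty$ of modulus one on the circle. Unless stated otherwise, convergence in $H^\infty$ is locally uniform. Closed balls are then compact, and on them $f\mapsto\int hf$ is continuous for every integrable $h$. We use Carathéodory's theorem [20, Thm. I.2.1]: if $\|f\|_\infty\le1$, there are Blaschke products $b_N\to f$ with $b_N(0)=f(0)$. Its proof preserves real coefficients.

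Let $G=zC(I-zA)^{-1}B$. The sensitivity function and output spectrum are
$$S=\frac1{1-KG}=1+zC(I-zA_K)^{-1}BK=\frac{\det(I-zA)}{\det(I-zA_K)}, \tag{2}$$
$$\Phi=\sigma_v^2|S|^2+\sigma_w^2\|C(I-zA_K)^{-1}\|^2>\sigma^2|S|^2. \tag{3}$$
By Jensen's formula, the innovation variance $\sigma_e^2=\exp\int\log\Phi$ exceeds $\sigma^2$. We call any positive even rational function on the circle with this property a *spectrum*. Factor it as $\Phi=\sigma^2|M|^2$, with rational $M^{\pm1}\in H^\infty$ and $M(0)>0$. Put
$$m=|M|,\qquad \rho=1/M(0)=\sigma/\sigma_e<1.$$
Let $\mathcal P(\Phi)$ be the set of plants with output spectrum $\Phi$. They all generate the same law of data.

Fix $\lambda>0$ and put $\mu=\lambda K^2$. A *controller* $K'$ is a causal real rational transfer function, minimally realized. Its cost $J(K',P)$ is the steady state value of $\mathbb E(y_t^2+\lambda u_t^2)$, or $\infty$ if the loop is not internally stable. Every plant in $\mathcal P(\Phi)$ has the same present cost $J_0=(1+\mu)\int\Phi$. The *guaranteed cost* of $K'$ is
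$$W(K',\Phi)=\sup_{P\in\mathcal P(\Phi)}J(K',P).$$

Write $K'=K\alpha/(\alpha+\beta)$, with coprime polynomials satisfying $\alpha(0)+\beta(0)=1$. By (2), the new characteristic polynomial is $\det(I-zA_K)(\alpha+\beta S)$. So $K'$ stabilizes $P$ exactly when $\alpha+\beta S$ has no zero in the closed disc. The new output is then the old output filtered by $(\alpha+\beta)/(\alpha+\beta S)$, and
$$J(K',P)=\int\Phi\,\frac{|\alpha+\beta|^2+\mu|\alpha|^2}{|\alpha+\beta S|^2}. \tag{4}$$
For $K_X=K/(1+X)$ this becomes
$$J(X,S):=\int\Phi\,\frac{|1+X|^2+\mu}{|1+XS|^2}. \tag{5}$$
If $X\in H^\infty$ is rational and $\|MX\|_\infty<1$, then $\|XS\|_\infty<1$ by (3). Hence $K_X$ stabilizes all of $\mathcal P(\Phi)$.

## III. Closed Loop Controller Improvement

We first determine what the outputs say about the plant.

**Proposition III.1.** *The sensitivity functions of the plants in $\mathcal P(\Phi)$ are exactly the rational $S\in H^\infty$ with $S(0)=1$ and $|S|<m$ on the circle. Each is realized with $\sigma_v=\sigma$.*

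*Proof.* Necessity is (3). Conversely, write $S=a/d$ and $\Phi-\sigma^2|S|^2=|h/d|^2$ with real polynomials, where $a(0)=d(0)=1$ and $d$ has no zero in the closed disc. Let $n$ exceed their degrees. The observer canonical form gives a stable $A_K$ and a $C$ with
$$C(I-zA_K)^{-1}=(1,z,\dots,z^{n-1})/d.$$
Let $BK$ be the coefficient vector of $(a-d)/z$, and set $A=A_K-BKC$. Then (2) holds.

For small $\epsilon>0$, the Fejér–Riesz theorem gives $|h|^2-n\epsilon=|h_1|^2$. Identify $h_1$ with its coefficient vector. Sensor variance $\sigma^2$ and process noise covariance $h_1h_1^\top+\epsilon I$ produce the spectrum $\Phi$. A change of state coordinates makes this covariance the identity. □

The choices $S=M(\rho+\tau z)/(1+\rho\tau z)$, $|\tau|<1$, move $KCB=S'(0)$ over an interval of length $2(\rho^{-1}-\rho)$. Thus even the first Markov parameter is never identified.

Improvement is possible all the same. The phase function $M(1/z)/M(z)$ has modulus one on the circle, so we can write
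$$M(1/z)/M(z)=\Xi(z)/\Theta(z)$$
with Blaschke products that have no common zero. Choose their signs so that $\nu:=\Xi(0)\ge0$, and put
$$\kappa=\frac{\sigma}{\sqrt{\min\Phi}},\qquad \gamma=\frac{\mu\nu}{1+\mu},\qquad \eta=\frac{\gamma}{(1+3\kappa)^2+\gamma\kappa}.$$

**Theorem III.2.** *The controller $K'=K/(1+\eta\Theta/M^2)$ stabilizes every plant in $\mathcal P(\Phi)$, and*
$$W(K',\Phi)\le J_0-\frac{\mu^2}{1+\mu}\,\frac{\nu^2\sigma^2}{(1+3\kappa)^2}. \tag{6}$$
*Every plant in $\mathcal P(\Phi)$ satisfies $\nu\ge|\det A|\,\sigma_v^2/\sigma_e^2$. In particular, the improvement is strict if the true state matrix is invertible.*

*Proof.* Let $X=\eta\Theta/M^2$. Then $\|MX\|_\infty=\eta\kappa<1$, which gives stability. Fix a consistent plant and put $Q=X/(1+XS)$. By (5), its cost is
$$J=\int\Phi\left(|1-Q(S-1)|^2+\mu|1-QS|^2\right).$$
On the circle, $\Phi Q=\sigma^2\eta\,\Xi/(1+XS)$, which lies in $H^\infty$. The cross terms are therefore values at the origin, and do not depend on the plant:
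$$\int\Phi Q(S-1)=0,\qquad \int\Phi QS=\frac{\sigma^2\eta\nu}{1+X(0)}\ge\frac{\sigma^2\eta\nu}{1+\eta\kappa}.$$
Let $\tau=\eta/(1-\eta\kappa)=\gamma/(1+3\kappa)^2$. We have $\Phi|Q|^2\le\sigma^2\tau^2/m^2$, $|S|\le m$ and $|S-1|\le(1+\kappa)m$. Also $\eta/(1+\eta\kappa)=\tau/(1+2\kappa\tau)\ge\tau-2\kappa\tau^2$. Since $\gamma\le1$,
$$\frac{J_0-J}{\sigma^2(1+\mu)}\ge2\gamma\tau-\tau^2\left(4\kappa+(1+\kappa)^2\right)\ge2\gamma\tau-\tau^2(1+3\kappa)^2.$$
This is (6).

Now let $d=\det(I-zA_K)$, and consider the Blaschke product $\Theta_1=z^nd(1/z)/d(z)$. The entries of $\operatorname{adj}(I-zA_K)$ have degree below $n$. By (2) and (3), $z^nd(1/z)d(z)\Phi(z)$ is therefore a polynomial with constant term $\pm\sigma_v^2\det A$. Hence
$$\Xi\,\Theta_1/\Theta=\Theta_1\Phi/(\sigma^2M^2)$$
lies in $H^\infty$ and has modulus $|\det A|\sigma_v^2/\sigma_e^2$ at the origin. As $\Xi$ and $\Theta$ have no common zero, $\Theta_1/\Theta$ is a Blaschke product. Its modulus at the origin is at most one, which gives the bound on $\nu$. □

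Invertibility holds for every sampled continuous time plant without delay. It is not required of the other plants in $\mathcal P(\Phi)$.

We next find the best possible guarantee.

**Definition III.3.** *Let*
$$\mathcal S=\{S\in H^\infty:S(0)=1,\ \|S/M\|_\infty\le1\},\qquad \mathcal X=\{X\in H^\infty:\|MX\|_\infty<1\}.$$
*For $X\in\mathcal X$ define*
$$\omega_X=\Phi\,\frac{|1+X|^2+\mu}{1-m^2|X|^2},\qquad L(X,S)=\int\omega_X\operatorname{Re}\frac{1-XS}{1+XS},$$
$$\bar L(X)=\max_{S\in\mathcal S}L(X,S),\qquad J^\star(\Phi)=\inf_{X\in\mathcal X}\bar L(X).$$

A subscript indicates the spectrum when needed. The maximum exists because $L(X,\cdot)$ is continuous and $\mathcal S$ is compact.

For fixed $X$, the map $S\mapsto R=S/(1+XS)$ is a bijection from the ball $\|S/M\|_\infty\le1$ onto
$$\{R\in H^\infty:\ |R|\le m|1-XR|\ \text{a.e.}\}. \tag{7}$$
Indeed, (7) forces $\operatorname{Re}(XR)\le1/2$ on the circle and hence in the disc, so $S=R/(1-XR)\in H^\infty$. At each frequency, (7) confines $R$ to a disc of radius $m/(1-m^2|X|^2)$. Thus (7) is convex. The condition $S(0)=1$ fixes $R(0)$, and
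$$L(X,S)=\int\omega_X\,(1-2\operatorname{Re}XR) \tag{8}$$
is affine and nonnegative on (7).

**Lemma III.4.** *Let $\rho<s_1<s_2<1$ and $S_0\in\mathcal S_{s_1^2\Phi}$. There are plants $P_N\in\mathcal P(\Phi)$ with the following property. Every controller with $\liminf_NJ(K',P_N)<\infty$ equals $K_X$ for some $X\in H^\infty$ with $s_2\|MX\|_\infty\le1$, and*
$$\liminf_NJ(K',P_N)\ge L_{s_1^2\Phi}(X,S_0).$$

*Proof.* Apply Carathéodory's theorem to $S_0/(s_2M)$, and put $S_N=s_2Mb_N$. Proposition III.1 supplies plants $P_N$ with these sensitivities.

Given $K'$, pass to a subsequence on which the costs are finite and tend to the lower limit. The numerator in (4) is bounded below, so $g_N=1/(\alpha+\beta S_N)$ is bounded in $H^2$. Along a further subsequence it converges weakly to some $g$. Evaluation in the disc gives $g=1/(\alpha+\beta S_0)$.

Let $D_j=|\alpha|^2-s_j^2m^2|\beta|^2$. Squaring $|1-\alpha g_N|=s_2m|\beta g_N|$ gives
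$$D_2|g_N|^2=2\operatorname{Re}(\alpha g_N)-1\ \rightharpoonup\ 2\operatorname{Re}(\alpha g)-1=(|\alpha|^2-|\beta S_0|^2)|g|^2, \tag{9}$$
with weak convergence in $L^2$. On $E=\{D_2<0\}$, weak lower semicontinuity gives $\int_E|D_2||g|^2\le\liminf\int_E|D_2||g_N|^2$. By (9), this says
$$\int_E|\beta g|^2(s_2^2m^2-|S_0|^2)\le0.$$
The integrand is positive almost everywhere on the open set $E$, so $E$ is empty.

Thus $|\alpha|\ge|\beta S_N|$ on the circle, and $\alpha\neq0$ there by coprimeness. The functions $\alpha+\tau\beta S_N$, $0\le\tau\le1$, have no zero on the circle; for $\tau=1$ this is stability. By the argument principle $\alpha$ has no zero in the disc. So $X=\beta/\alpha$ is as claimed.

Finally, $D_1>0$ and $|g_N|^2\ge D_2|g_N|^2/D_1$. Insert this in (4) and apply (9). The resulting lower bound tends to $s_1^{-2}L_{s_1^2\Phi}(X,S_0)$. □

**Lemma III.5.** *For $X\in\mathcal X$ we have $\bar L(X)=\sup_{S\in\mathcal S}J(X,S)$. If $X\in\mathcal X$ is rational, then $W(K_X,\Phi)=\bar L(X)$. Every other controller has $W=\infty$, and $\inf_{K'}W(K',\Phi)=J^\star(\Phi)$.*

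*Proof.* Since $\operatorname{Re}\frac{1-w}{1+w}=\frac{1-|w|^2}{|1+w|^2}$, we have $J(X,S)\le L(X,S)$, with equality when $|S|=m$. Given $S\in\mathcal S$, take Blaschke products $b_N\to S/M$ with $b_N(0)=\rho$. Then
$$J(X,Mb_N)=L(X,Mb_N)\to L(X,S).$$
Each $Mb_N$ is a uniform limit of the functions $M((1-\epsilon)b_N+\epsilon\rho)$, which are sensitivities of consistent plants. This proves the first two claims.

If $W(K',\Phi)<\infty$, apply Lemma III.4 with $S_0=\rho M$ and let $s_1,s_2\uparrow1$. We obtain $K'=K_X$ with $\|MX\|_\infty\le1$ and $\int(1-m^2|X|^2)^{-1}<\infty$. A smooth nonnegative function with integrable reciprocal has no zero, so $X\in\mathcal X$.

For the last claim, let $X\in\mathcal X$ and let $MX_j$ be the Fejér means of $MX$. Then $X_j$ is rational, $\|MX_j\|_\infty\le\|MX\|_\infty$, and $X_j\to X$ in $L^1$. Hence $J(X_j,S)\to J(X,S)$ uniformly on $\mathcal S$. □

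A randomized procedure could conceivably beat $J^\star$ by failing on each plant only rarely. The next lemma will exclude this.

**Lemma III.6.** *For $0<c<1$, let $\mathcal X_c=\{X\in H^\infty:\|MX\|_\infty\le c\}$. There is an $S_0\in\mathcal S$ such that $L(X,S_0)\ge J^\star(\Phi)$ for all $X\in\mathcal X_c$.*

*Proof.* Each $J(\cdot,S)$ is a sum of squared $H^2$ norms and is lower semicontinuous. By Lemma III.5, so is $\bar L$. Let $X_0$ minimize it on the compact set $\mathcal X_c$. Write $\omega=\omega_{X_0}$ and $R=S/(1+X_0S)$. By (7) and (8), the maximizers of $L(X_0,\cdot)$ form a compact convex set $\mathcal A$ in the variable $R$.

*Step 1: first variation.* Uniformly in $S$,
$$L(X_0+\Delta,S)=L(X_0,S)+\ell(\Delta,R)+\mathcal O(\|\Delta\|_\infty^2),$$
where, with $\dot\omega$ the derivative of $\omega_X$ at $X_0$ along $\Delta$,
$$\ell(\Delta,R)=\int\dot\omega\,(1-2\operatorname{Re}X_0R)-2\operatorname{Re}\int\omega\Delta(R-X_0R^2).$$
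Fix $X\in\mathcal X_c$ and take maximizers of $L(X_0+\epsilon(X-X_0),\cdot)$. By minimality of $X_0$, any limit point as $\epsilon\downarrow0$ gives an $R\in\mathcal A$ with $\ell(X-X_0,R)\ge0$.

*Step 2: one maximizer works for all $X$.* Let $R_1,R_2\in\mathcal A$, with midpoint $\bar R$. In a disc of radius $a$, the midpoint of two points at distance $b$ is at least $b^2/(8a)$ from the boundary. Thus $\bar R\pm\epsilon\Delta(R_1-R_2)^2$ belongs to (7) for small $\epsilon$, and has the required value at the origin. Maximality of $\bar R$ in (8) gives
$$\operatorname{Re}\int\omega X_0\Delta(R_1-R_2)^2=0.$$
So $\ell(\Delta,\cdot)$ is affine on $\mathcal A$. It is also continuous in $R$ and linear in $\Delta$. The minimax theorem [21] exchanges maximum and infimum for a biaffine function on a product of convex sets, provided one set is compact and the function is continuous in that variable. It yields an $R_0\in\mathcal A$ with
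$$\ell(X-X_0,R_0)\ge0\quad\text{for all }X\in\mathcal X_c. \tag{10}$$
Let $S_0$ correspond to $R_0$.

*Step 3: convexity.* Put $Q=X/(1+XS_0)$. By the argument for (7), $Q$ ranges over the convex set $\{Q\in H^\infty:m|Q|\le c|1-QS_0|\}$, on which $\operatorname{Re}QS_0<1/2$. The integrand of $L(X,S_0)$ equals
$$\Phi\,\frac{|1+Q(1-S_0)|^2+\mu|1-QS_0|^2}{1-(m^2-|S_0|^2)\,|Q|^2/(1-2\operatorname{Re}QS_0)}. \tag{11}$$
The numerator is the squared norm of an affine function of $Q$, and the denominator is positive and concave. Hence (11) is convex in $Q$. By (10), the derivative of $L(\cdot,S_0)$ at $X_0$ along every feasible segment in $Q$ is nonnegative. Therefore $L(X,S_0)\ge L(X_0,S_0)=\bar L(X_0)\ge J^\star$. □

**Lemma III.7.** *If $\Phi\le\Psi$, then $\bar L_\Phi\le\bar L_\Psi$ on $\mathcal X_\Psi$ and $J^\star(\Phi)\le J^\star(\Psi)$. For $k\ge1$,*
$$J^\star(k^2\Phi)\le k^pJ^\star(\Phi),\qquad p=2+\frac1\mu+\frac1{1-\rho}.$$

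*Proof.* Monotonicity is immediate from Definition III.3. Let $X\in\mathcal X_\Phi$, $S\in\mathcal S_{k^2\Phi}$ and $s=1/k$. Since $|1+sX|^2\le|1+X|^2+1-s$ and $1-s\le\log k$,
$$L_{k^2\Phi}(sX,S)\le k^{2+1/\mu}L_\Phi(X,sS).$$
The functions $sS$ and $M$ lie in the ball $\|\cdot/M\|_\infty\le1$, with values $s$ and $1/\rho$ at the origin. Mix their images in (7) with weights $\vartheta$ and $1-\vartheta$, where
$$\frac1\vartheta=\frac{1-\rho s}{1-\rho}\cdot\frac{1+X(0)}{1+sX(0)}\le k^{\rho/(1-\rho)}\cdot k.$$
The mixture has value $1/(1+X(0))$ at the origin, so it corresponds to an element of $\mathcal S_\Phi$. As (8) is affine and nonnegative, $\vartheta L_\Phi(X,sS)\le\bar L_\Phi(X)$. Thus $\bar L_{k^2\Phi}(sX)\le k^p\bar L_\Phi(X)$. □

We can now state the procedure. Given $y_1,\dots,y_T$, a delay $r\geq1$ and $\delta\in(0,1)$, form
$$\hat\Phi(\theta)=\frac1T\sum_{|i-j|\le r}y_iy_j\cos((i-j)\theta),\qquad e_T=6\sqrt{\frac{(2r+1)\log(16r/\delta)}T},$$
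and let $\Psi=\hat\Phi+2e_T\|\hat\Phi\|_\infty$. If $\Psi$ is not a spectrum, keep $K$. Otherwise return $\hat K=K_{\hat X}$, where $\hat X\in\mathcal X_\Psi$ is rational and $\bar L_\Psi(\hat X)\le(1+e_T)J^\star(\Psi)$. Such an $\hat X$ exists by Lemma III.5, since (5) is at least the innovation variance and so $J^\star(\Psi)>0$.

**Theorem III.8.** *Let $c_j=\mathbb E\,y_ty_{t+j}$ and $\Gamma=\max\Phi/\min\Phi$. Suppose that $r\le\sqrt T$, $e_T\le1/2$ and $\sum_{|j|>r}|c_j|\le\|\Phi\|_\infty/\sqrt T$. With probability at least $1-\delta$, the controller $\hat K$ stabilizes every plant in $\mathcal P(\Phi)$ and*
$$W(\hat K,\Phi)\le\bar L_\Psi(\hat X)\le(1+e_T)(1+4\Gamma e_T)^{p/2}J^\star(\Phi).$$

*Proof.* For a standard Gaussian vector $\xi$ and a symmetric matrix $N$,
$$|\xi^\top N\xi-\operatorname{tr}N|\le2\|N\|_F\sqrt b+2\|N\|b$$
with probability at least $1-2e^{-b}$ [22, Ex. 2.12]. The quadratic form $\hat\Phi(\theta)$ has operator norm and squared Frobenius norm at most $(2r+1)/T$. The covariance of the data has norm at most $\|\Phi\|_\infty$.

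Put $a=e_T/6$. A union bound over $8r$ equally spaced frequencies shows that, with probability at least $1-\delta$,
$$|\hat\Phi-\mathbb E\hat\Phi|\le(2a+2a^2)\|\Phi\|_\infty$$
at all of them. Bernstein's inequality for trigonometric polynomials extends this to the circle at the price of a factor $(1-\pi/8)^{-1}$. The deviation is thus at most $4a\|\Phi\|_\infty$. By Cauchy–Schwarz, the bias is at most
$$\sum_{|j|>r}|c_j|+\frac rT\sqrt{2r+1}\,\|\Phi\|_\infty\le2a\|\Phi\|_\infty.$$
Hence $\|\hat\Phi-\Phi\|_\infty\le e_T\|\Phi\|_\infty$, which gives $\Phi\le\Psi\le(1+4\Gamma e_T)\Phi$. Apply Lemmas III.5 and III.7. □

The $c_j$ decay geometrically. So $r=\lceil(\log T)^{3/2}\rceil$ meets the hypotheses for all large $T$, without knowledge of the plant. For fixed $\delta$, the excess over $J^\star$ is then $\mathcal O(\log(T)/\sqrt T)$. The certificate $\bar L_\Psi(\hat X)$ is a function of the data.

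No amount of data gives a better guarantee.

**Theorem III.9.** *For every spectrum $\Phi$ and $\epsilon>0$ there are plants $P_N\in\mathcal P(\Phi)$ with the following property. Every measurable, possibly randomized, rule that maps the infinite output record to a controller $\hat K$ satisfies*
$$\mathbb P_{P_N}\left(J(\hat K,P_N)\le J^\star(\Phi)-\epsilon\right)\to0.$$

*Proof.* By Lemma III.7, choose $\rho<s_1<s_2<1$ with $J^\star(s_1^2\Phi)>J^\star(\Phi)-\epsilon$. Apply Lemma III.6 to the spectrum $s_1^2\Phi$ with $c=s_1/s_2$, and use the resulting $S_0$ in Lemma III.4. Every fixed controller then satisfies
$$\liminf_NJ(K',P_N)\ge J^\star(s_1^2\Phi)>J^\star(\Phi)-\epsilon.$$
The law of $\hat K$ does not depend on $N$, so bounded convergence finishes the proof. □

Thus $J_0-J^\star$ is exactly the improvement that the data can guarantee. It vanishes only when $K$ meets the first order optimality condition for some member of $\mathcal S$.

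**Corollary III.9.1.** *$J^\star=J_0$ if and only if $\Phi\cdot((1+\mu)S-1)\in zH^\infty$ for some $S\in\mathcal S$.*

*Proof.* At $X_0=0$ we have $R=S$, $L(0,S)=J_0$ and
$$\ell(\Delta,S)=-2\int\Phi\Delta((1+\mu)S-1).$$
So (10) is the stated condition. If $J^\star=J_0$, then $X_0=0$ is a minimizer, and Steps 1 and 2 of Lemma III.6 give (10). Conversely, (10) and Step 3 give $\bar L\ge J_0$ on every $\mathcal X_c$. □

For a small noise bound, the explicit controller of Theorem III.2 is asymptotically optimal, including the constant.

**Corollary III.9.2.** *Fix $\Phi$ and let $\sigma\to0$. Then*
$$J_0-J^\star=\frac{\mu^2\nu^2\sigma^2}{1+\mu}\,(1+\mathcal O(\sigma)).$$

*Proof.* The lower bound is (6). For the upper bound, note that $\Xi$ and $\Theta$ do not depend on $\sigma$. Choose $h\in H^\infty$ with $h(0)=1$ and $\Xi h-\nu\in z\Theta H^\infty$. If $\nu>0$, take the Hermite interpolant of $\nu/\Xi$ at the zeros of $z\Theta$. If $\nu=0$, take $h=\Theta/\Theta(0)$.

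For small $\sigma$, the function $S_0=(1+\mu h)/(1+\mu)$ lies in $\mathcal S$. Every $X\in\mathcal X$ has $|X|\le1/m=\mathcal O(\sigma)$, and
$$(|1+X|^2+\mu)\operatorname{Re}\frac{1-XS_0}{1+XS_0}=1+\mu-2\mu\operatorname{Re}(hX)+\mathcal O(|X|^2).$$
Put $Z=M^2X$. Then $\Phi m^2|X|^2=\sigma^2|Z|^2$ and
$$\int\Phi hX=\sigma^2\int\Xi hZ/\Theta=\sigma^2\nu\int Z/\Theta.$$
Using $(1-m^2|X|^2)^{-1}\ge1+m^2|X|^2$, we obtain
$$L(X,S_0)\ge J_0-2\mu\nu\sigma^2\|Z\|_2+(1+\mu-\mathcal O(\sigma))\,\sigma^2\|Z\|_2^2.$$
Minimize over $\|Z\|_2$. □

Neither hypothesis of Theorem III.2 can therefore be dropped. The improvement tends to zero with $\sigma$. Moreover, a nonconstant first order autoregressive spectrum has $\Xi=\pm z$ and $\nu=0$, so it admits no improvement when $\sigma$ is small.

We close the section with multiple inputs and outputs. Here $v_t\sim N(0,\sigma_v^2I)$ and the cost is $\mathbb E(\|y_t\|^2+\lambda\|u_t\|^2)$.

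**Theorem III.10.** *If $K\ne0$ and the true state matrix is invertible, there is a controller $K'$, depending only on $\Phi,\sigma,K,\lambda$, with $W(K',\Phi)<J_0$.*

*Proof.* Let $\mathcal F_t$ be the span of the components of $\mathbb E[y_{t+j}\mid y_t,y_{t-1},\dots]$, $j\ge1$. Let $q_t$ be $y_t$ minus its projection on $\mathcal F_t$. Then
$$\mathbb E\,y_{t+j}q_t^\top=0\quad(j\ge1),\qquad \mathbb E\,y_tq_t^\top=\mathbb E\,q_tq_t^\top. \tag{12}$$

The steady state Kalman predictor of the true plant has the form $\hat x_{t+1}=A_o\hat x_t+B_oy_t$. If $\Pi$ is its error covariance, then $A_o=A(I+\Pi C^\top C/\sigma_v^2)^{-1}$, which is stable and invertible. Since $\mathcal F_t$ lies in the span of $\hat x_{t+1}$, we have $q=Fy$ with
$$F=I-D(I-zA_o)^{-1}B_o$$
for some matrix $D$. With $S=(I-GK)^{-1}$ we have $\Phi\succeq\sigma^2SS^*\succ0$ almost everywhere, so $\Phi$ determines $F$. Invertibility of $A_o$ gives $F(z)\to I$ as $z\to\infty$. Hence $KF\not\equiv0$ and $\mathbb E\|Kq_t\|^2>0$.

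Take $K'=K(I+\epsilon F)^{-1}$. The bound $\sigma^2SS^*\preceq\Phi$ holds for every consistent plant. By the small gain theorem, all of them are stabilized when $\epsilon$ is small. The new input is $K\zeta$ and the new output is $(I+\epsilon F)\zeta$, where $\zeta=(I+\epsilon SF)^{-1}y$. Uniformly over the plants, these equal $Ky-\epsilon KSq$ and $y-\epsilon(S-I)q$, up to $\mathcal O(\epsilon^2)$ in $L^2$. Since $S(0)=I$, equation (12) gives
$$J(K',P)=J_0-2\epsilon\lambda\,\mathbb E\|Kq_t\|^2+\mathcal O(\epsilon^2),$$
uniformly on $\mathcal P(\Phi)$. □

## IV. An Exactly Solvable Example

Take $A=1/2$, $B=C=1$, $K=-1/4$, $\sigma_w^2=7/8$ and $\sigma_v=\sigma=1$. Both the open and closed loops are stable. From $x_{t+1}=(x_t-v_t)/4+w_t$ we get $\mathbb Ex_t^2=1$ and $\mathbb Ex_{t+1}y_t=0$. The outputs are therefore i.i.d. $N(0,2)$.

A regression of these outputs on $\mathcal O(\log T)$ of their lags tends to zero, although $CB=1$. Starting from $x_0=0$ adds only a geometric transient. Thus Theorem III.8 of [1] cannot hold as stated. The expansion in Proposition III.1 of that paper omits the terms $CA^jw_{t-1-j}$, $j\ge1$, which are correlated with the regressors.

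We can compute $J^\star$ for any constant spectrum $\Phi_0>\sigma^2$. For numbers $\phi$ and $X$ with $\phi|X|^2<\sigma^2$, put
$$\omega(\phi,X)=\frac{\phi(|1+X|^2+\mu)}{1-\phi|X|^2/\sigma^2},\qquad f(\phi,X)=\omega(\phi,X)\operatorname{Re}\frac{1-X}{1+X}.$$
By (11) with $S_0=1$, the function $f(\Phi_0,\cdot)$ is convex in $Q=X/(1+X)$. It is real analytic and tends to infinity at the boundary of its domain, so it has a unique minimizer $X_\star$, with value $f_\star$. By symmetry $X_\star$ is real. It is positive because the derivative at zero is $-2\mu\Phi_0$.

Now $L(X,1)\ge f_\star$ for all $X\in\mathcal X$. The mean value property gives $L(X_\star,S)=f_\star$ for all $S\in\mathcal S$. Hence $J^\star(\Phi_0)=f_\star$.

For the plant above and $\mu=16/5$, differentiation gives $X_\star=1/3$. The gain $3K/4$ lowers the cost from $J_0=42/5$ to at most $J^\star=32/5$ on every consistent plant. This is a guaranteed saving of almost a quarter, obtained from a record of white noise.

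The same example shows that the rate $1/T$ available with excitation [6], [7] is out of reach here.

**Theorem IV.1.** *Let $\Phi_h=\Phi_0(1+h\cos\theta)$. There are $a_1,a_2>0$ such that the following holds for all large $T$, with $h=a_1/\sqrt T$. For every rule based on $y_1,\dots,y_T$, there is a $\Phi\in\{\Phi_h,\Phi_{-h}\}$ under which*
$$\mathbb P\left(W(\hat K,\Phi)\ge J^\star(\Phi)+a_2/\sqrt T\right)\ge1/4.$$

*Proof.* At $(\Phi_0,X_\star)$, the derivatives of $\omega$ in $\phi$ and $\operatorname{Re}X$ are positive, and its derivative in $\operatorname{Im}X$ is zero. So a real $b$ can be chosen with
$$\omega(\Phi_h,X_\star+hbz)=\omega(\Phi_0,X_\star)+\mathcal O(h^2).$$
The mean value property then gives $J^\star(\Phi_{\pm h})\le f_\star+\mathcal O(h^2)$.

We claim that for some $c>0$, all small $h>0$ and all controllers,
$$W(K',\Phi_h)+W(K',\Phi_{-h})\ge2f_\star+ch. \tag{13}$$
Otherwise, by Lemma III.5, there is a sequence $h\to0$ with functions $X=X_h$ such that $\bar L_{\Phi_h}(X)+\bar L_{\Phi_{-h}}(X)\le2f_\star+o(h)$. Write $\omega_\pm=\omega(\Phi_{\pm h},X)$ and $f_\pm=f(\Phi_{\pm h},X)$. Convexity in $\phi$ gives
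$$g:=f_++f_--2f_\star\ge2\left(f(\Phi_0,X)-f_\star\right)\ge0.$$
Since $m$ stays bounded away from one, there is a fixed $b_1>0$ such that both functions $R=1/(1+X)\pm b_1z$ satisfy (7) for both spectra. By (8),
$$\bar L_{\Phi_{\pm h}}(X)\ge\int f_\pm+2b_1\left|\int\omega_\pm Xz\right|.$$
Consequently
$$\int g=o(h),\qquad \int(\omega_+-\omega_-)Xz=o(h). \tag{14}$$

Fix a small $\epsilon>0$ and let $E=\{|X-X_\star|>\epsilon\}$. On $E$, the function $g$ is bounded below by a positive constant. It is therefore bounded below by a positive multiple of $f_++f_-$, and hence of $\omega_++\omega_-$. So $E$ has measure $o(h)$ and contributes $o(h)$ to the second integral in (14). Off $E$,
$$(\omega_+-\omega_-)X=2h\Phi_0\cos\theta\,\left(X_\star\,\partial_\phi\omega(\Phi_0,X_\star)+\mathcal O(\epsilon+h)\right).$$
That integral thus equals $h\Phi_0(X_\star\partial_\phi\omega+\mathcal O(\epsilon))+o(h)$. For small $\epsilon$ this contradicts (14), which proves (13).

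The two laws of the data are Gaussian with covariances $\Phi_0(I\pm hN)$, where $\|N\|\le1$. Their Kullback–Leibler divergence is $\mathcal O(Th^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$ when $a_1$ is small. By (13), every controller has excess at least $ch/3$ for one of the two spectra. The two failure probabilities therefore sum to at least $1/2$. □

## V. Conclusion

The outputs of an unexcited static loop do not identify a plant of unknown order. Together with a lower bound on the sensor noise, they give a strictly better controller whenever the state matrix is invertible. For scalar loops, $J^\star$ is the exact limit of such guarantees, and it is approached at the rate $T^{-1/2}$ up to a logarithm.

The lower bounds concern a time invariant controller chosen once from the record. The plants in Theorem III.9 have unrestricted order and are open loop unstable, so knowledge of the order or of open loop stability may allow larger improvements. We have not determined those limits, the exact limit for multiple outputs, or the computational complexity of the minimization in Theorem III.8.
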